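# Which Minimizers Attract MERIT? Max-norm Trust Ratios Are Safe Only for Diagonal Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

The MERIT optimizer rescales each entry of the Adam update by a max-norm trust ratio taken over a row, a column or the whole layer. Its published guarantee covers a simplified variant, MERIT-W, with a batch size that grows with the horizon. We ask which minimizers attract MERIT at a fixed batch size under unbiased Gaussian gradient noise. We show that a generic minimizer, with clipping inactive, can be made attracting for every noise covariance if and only if its Hessian is diagonal. If one off-diagonal entry is nonzero, a single covariance prevents convergence almost surely, from every initialization, at every batch size, and for all $\beta_1\in[0,1)$ and $\beta_2\in[1/2,1)$. We then separate the two design choices of MERIT. The max norm can fail with arbitrarily weak noise correlations and a Hessian arbitrarily close to the identity, where LAMB is stable. The row and column ratios can fail when the noise covariance equals the Hessian, where MERIT-W is stable.

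## 1. Introduction

Trust ratios are a standard tool for large-batch training. LAMB (You et al., 2020) multiplies the Adam update of a layer by a ratio of Euclidean norms. MERIT (Luo et al., 2025) uses max norms instead, to control attention logits, and refines the ratio along rows and columns.

All these ratios are positive, so they preserve the sign of every entry of the update. Under symmetric noise the mean update also vanishes at a minimizer. It is therefore natural to expect that the choice of ratio affects only the speed of convergence.

However, a max norm lets one noisy entry set the step size of many others. When the noise is correlated, a small gradient in that entry shortens the positive steps of the others and lengthens their negative steps. The entries then drift even if their own gradients vanish.

We determine when this drift can overcome the curvature of the loss. Table 1 summarizes the answer. All results concern the stochastic iteration itself, with both of Adam's moving averages.

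**Table 1.** Hessians $H$ for which the minimizer attracts under every Gaussian noise in the given class, for $\beta_2$ close to one.

| Noise class | LAMB | MERIT-W | MERIT |
|---|---|---|---|
| Any covariance | At least a neighborhood of the diagonal ones | Exactly the diagonal ones | Exactly the diagonal ones |
| Equal variances, weak correlations | All | Can fail near $I$ | Can fail near $I$ |
| Covariance equal to $H$ | All | All | Not all |

## 2. Related Work

### 2.1 Trust Ratios

You et al. (2017; 2020) introduced LARS and LAMB and analyzed them with a batch size equal to the number of steps. Luo et al. (2025) follow this analysis for MERIT-W, and treat it as a proxy for MERIT because its ratio is a lower bound. Cutkosky & Mehta (2020) remove the large batch from normalized SGD by sending the momentum parameter to one. These results do not determine the behavior at a fixed batch size and fixed momentum.

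### 2.2 Symmetric Noise and Stability

Standard counterexamples for Adam and normalized SGD use non-Gaussian noise (Reddi et al., 2018; Yang et al., 2023). Under suitable symmetric noise, sign, clipped and Euclidean-normalized SGD converge at a fixed batch size (Jakovetić et al., 2022; Armacki et al., 2024). Symmetry also characterizes the convergence of Adam on a class of quadratics (Dereich et al., 2025). Nevertheless, we find that even Gaussian noise is not enough for max-norm ratios.

Several of our tools have precedents. Xie (2026) studies the response of the mean Muon update to a small gradient. Instability of a nonsymmetric averaged update is known for signed-regressor filters (Sethares et al., 1988). Negative principal minors are a classical obstruction to stability under diagonal scaling (Cross, 1978). Our escape argument follows the strategy of Pemantle (1990) and Brandière & Duflo (1996), with a martingale decomposition from McLeish (1975).

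## 3. Preliminaries

### 3.1 Three Trust Ratios

Let $w$ be an $n_1\times n_2$ weight matrix with $n_1,n_2\ge3$, viewed as a vector in $\mathbb R^d$. A *group* $G$ is a row, a column or the whole matrix, and $\|x\|_G=\max_{i\in G}|x_i|$. Without weight decay, all three optimizers have the form

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,
$$
$$
u_t=\frac{m_t}{\sqrt{v_t}+\epsilon},\qquad w_{t+1}=w_t-\eta_t\Phi(w_t,u_t).
$$

They differ in the map $\Phi$:

- **LAMB:** $\Phi=\|w\|\,u/\|u\|$.
- **MERIT-W:** $\Phi=\|w\|_\infty\,u/\|u\|_\infty$.
- **MERIT:** $\Phi_i=\operatorname{clip}(s_iu_i,1)$, where $s_i=\max_{G\ni i}\|w\|_G/\|u\|_G$.

In the first two we cap the weight norm at a constant above its value at the minimizer. Thus $\Phi$ is always bounded.

### 3.2 The Normalizer

For MERIT, the *normalizer* $\nu=\nu(i)$ is the position of the largest $|u_j|$ in the group that attains $s_i$. For MERIT-W we define $s_i$ and $\nu$ using only the whole matrix. When $\|w\|_\infty<1$, clipping is inactive and, almost everywhere,

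$$
\nabla_u\Phi_i=s_i\Big(\mathbf e_i-\frac{u_i}{u_\nu}\mathbf e_\nu\Big).\tag{1}
$$

The second term produces the drift described in the introduction.

## 4. Stability Analysis

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\mathbf 1$ for the all-ones vector. A matrix is *stable* if all its eigenvalues have positive real part. It is *unstable* if one has negative real part, and *hyperbolic* if none has zero real part.

**Assumption 1.** The loss $f$ is $C^2$ with Lipschitz gradient. It has a local minimizer $w^*$ with Hessian $H\succ0$ and $0<\|w^*\|_\infty<1$.

**Assumption 2.** At batch size $B\ge1$, $g_t=\nabla f(w_t)+\xi_t/\sqrt B$, where the $\xi_t\sim N(0,\Sigma)$ are independent and $\Sigma\succ0$.

**Assumption 3.** We have $\beta_1\in[0,1)$, $\beta_2\in[1/2,1)$ and $\eta_t=\eta t^{-\alpha}$, with $\eta>0$ and $\alpha\in(1/2,1)$. A run starts at a time $t_0\ge1$ with zero moments.

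**Definition.** Fix $\Sigma,\beta_1,\beta_2$. The minimizer attracts, or repels, if there is $r>0$ such that the corresponding statement holds for all $B$, all $0\le\epsilon\le r/\sqrt B$ and all schedules in Assumption 3.

- *Attracts:* a run started within $r/\sqrt B$ of $w^*$ converges to $w^*$ with probability tending to one as $t_0\to\infty$.
- *Repels:* every run, from any starting point, satisfies $\limsup_t\|w_t-w^*\|\ge r/\sqrt B$ almost surely.

The minimizer is *safe* if, for every $\Sigma$ and $\beta_1$, it attracts for all $\beta_2$ sufficiently close to one.

**Theorem 1.** Suppose that $w^*$ has a unique entry of largest absolute value. For both MERIT and MERIT-W:

1. If $H$ is diagonal, then $w^*$ is safe.
2. If $H$ is not diagonal, there is one covariance $\Sigma\succ0$ under which $w^*$ repels for all $\beta_1\in[0,1)$ and all $\beta_2\in[1/2,1)$.

Part 2 applies to every such loss, and the noise is chosen before the hyperparameters. The bound $r/\sqrt B$ vanishes as $B\to\infty$, so it is compatible with growing-batch guarantees.

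The proof studies the *response matrix* $J$, the derivative of the mean update with respect to the true gradient. The spectrum of $JH$ decides between attraction and repulsion (Appendices B and C). For nearly rank-one noise, a multiple of $J$ approaches $I-P$, where $P$ is the Markov chain that sends each entry to its normalizer (Appendix D). This limit is independent of $\beta_1$ and $\beta_2$. We then arrange a closed class of $P$ that separates two entries coupled by $H$ (Appendix E).

## 5. Ablation Study

**Ablation 1: Norm Choice.** The restriction to diagonal Hessians comes from the max norm.

**Theorem 2.** Every positive diagonal matrix has a neighborhood such that $w^*$ is safe for LAMB whenever $H$ lies in it.

In large layers, the two norms also differ under very mild noise.

**Theorem 3.**

1. If all entries of the noise have the same variance, then $w^*$ attracts LAMB for every $H$, every $\beta_1$ and all $\beta_2$ close to one.
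2. For every $\gamma\in(0,1/2]$ there are a square layer, a quadratic loss with $\|H-I\|\le\gamma$, and noise with unit variances and all correlations in $[0,\gamma]$, such that $w^*$ repels MERIT and MERIT-W for every $\beta_1$ and all $\beta_2$ close to one.

**Ablation 2: Element-wise Ratio.** At the optimum of a well-specified likelihood model, the information identity gives $\Sigma=H$. This protects both layer-wise ratios, but it does not protect the element-wise ratio.

**Theorem 4.**

1. If $\Sigma=H$, then $w^*$ attracts LAMB and MERIT-W for every $\beta_1$ and all $\beta_2$ close to one.
2. Let $n_2\ge51$ and let $w^*$ be as in Theorem 1. There is a quadratic loss with minimizer $w^*$ such that, with $\Sigma=H$, the minimizer repels MERIT for all $\beta_1\in[0,1)$ and $\beta_2\in[1/2,1)$.

Thus, at a fixed batch size, local convergence of MERIT-W does not imply local convergence of MERIT. Appendix F proves Theorems 2–4.

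## 6. Conclusion

A positive trust ratio can turn a strongly convex minimum into an unstable equilibrium under Gaussian noise. For MERIT this is possible at every non-diagonal Hessian, and the max norm and the element-wise ratio each cause failures of their own. Measuring $JH$ in language models would show how often this occurs in practice.

## A. Limitations

We treat one layer with additive Gaussian noise, no weight decay and small or zero $\epsilon$. Attraction is local and is proved only for $\beta_2$ near one. Repulsion bounds a limit superior, with a constant that is not explicit. The covariances in Theorems 1 and 4 are nearly of rank one, and Theorem 3 needs a large layer. We make no empirical claims.

## B. The Response Matrix

Multiplying gradients and $\epsilon$ by $\sqrt B$ leaves $u_t$ unchanged. We use this normalization from now on, so $g_t=\mu_t+\xi_t$ with $\mu_t=\sqrt B\,\nabla f(w_t)$.

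For a fixed $\mu$, let $g_k\sim N(\mu,\Sigma)$ be independent, indexed by the lag $k\ge0$. Write $\langle x\rangle=(1-\beta_2)\sum_k\beta_2^kx_k$ and define

$$
m=(1-\beta_1)\sum_k\beta_1^kg_k,\qquad v=\langle g^2\rangle,\qquad F(w,\mu)=\mathbb E\,\Phi\Big(w,\frac m{\sqrt v+\epsilon}\Big).
$$

Then $m\sim N(\mu,\theta^2\Sigma)$, where $\theta^2=(1-\beta_1)/(1+\beta_1)$.

We need one moment bound. If the $x_k$ are independent unit-variance Gaussians with arbitrary means, then

$$
\mathbb E\langle x^2\rangle^{-p}\le C_p\quad\text{for all }p>0,\ \beta_2\ge1/2.\tag{2}
$$

The same holds conditionally on one linear functional of $(x_k)$. Indeed, split the lags into blocks of length $l>2p+1$. Up to a factor $2^{-l}$, $\langle x^2\rangle$ dominates a convex combination of the block averages of $x_k^2$. Even after conditioning, each block has unit variance in $l-1$ orthogonal directions, so its average has a bounded moment of order $-p$. Jensen's inequality gives (2).

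**Lemma 1.** Let $J=\mathbb E\,\partial_\mu\Phi$, evaluated at $(w,\mu,\epsilon)=(w^*,0,0)$. As $(w,\mu,\epsilon)$ tends to this point, $F(w,\mu)=J\mu+o(\|\mu\|)$. Moreover, as $\beta_2\to1$,

$$
\theta J\to KD,\qquad D=\operatorname{diag}(\Sigma_{ii}^{-1/2}),\qquad K=\mathbb E\,\partial_u\Phi(w^*,D\xi).
$$

**Proof.** Symmetry gives $F(w,0)=0$. Given all other gradient entries, $u_i$ is a nonconstant analytic function of $g_{0,i}$. Hence $|u_i|/|u_j|$ has no atoms for $i\ne j$. Almost surely, therefore, normalizers are locally constant and $\partial_\mu\Phi$ is continuous at any given parameter point. Also,

$$
\|\partial_u\Phi\|\le C\sum_G\frac{\epsilon+\|\sqrt v\|_\infty}{\|m\|_G},\qquad \Big|\frac{\partial u_i}{\partial\mu_i}\Big|\le\frac{1+|u_i|}{\sqrt{v_i}}.
$$

Since $|G|\ge3$, the variable $1/\|m\|_G$ has moments of every order below three. By (2) and Hölder's inequality, $\partial_\mu\Phi$ is locally bounded in $L^2$, uniformly in $\beta_2$.

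Almost surely $m$ vanishes on no group as the mean moves from $0$ to $\mu$, so $\Phi$ is Lipschitz on this segment. Integrating its derivative and using uniform integrability proves the first claim. For the second, at $\mu=0$ we have $v_i\to\Sigma_{ii}$ and $\langle g_i\rangle\to0$ in probability, and $\partial_u\Phi$ is homogeneous of degree $-1$ in $u$. ∎

## C. From Eigenvalues to Trajectories

**Lemma 2.** If $JH$ is stable, then $w^*$ attracts. If $JH$ is hyperbolic and unstable, then $w^*$ repels.

**Proof.** Put $x_t=w_t-w^*$ and $R_t=\|m_{t-1}\|+\|\sqrt{v_{t-1}}\|$. Let $\mathbb E_t$ condition on the noise before time $t$. Since $\Phi$ is bounded, $\|\mu_t\|=O(t^{1-\alpha})$. Hence $R_t\le t$ for all $t\ge s$ with probability tending to one as $s\to\infty$, uniformly in $t_0\le s$.

Fix $\tau>0$. Divide time into shortest consecutive epochs $[t_k,t_{k+1})$ on which the step sizes sum to at least $\tau/\sqrt B$. With $h_k=\sqrt{\eta_{t_k}}$, an epoch has length of order $h_k^{-2}$, and $h_{k+1}/h_k\to1$. Call it *regular* if $\|x_{t_k}\|\le1$ and $R_{t_k}\le t_k$. All estimates below are for large $t_k$, and $C$ may depend on $B$.

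We also allow the noise mean during an epoch to be shifted by $\sqrt BHp$, where $\|p\|\le1$ and $p$ is known at its start. The shift is included in $\mu_t$. The actual run has $p=0$.

**Step 1: Averaging.** Let $Y_t=\Phi(w_t,u_t)-F(w_t,\mu_t)$. On a regular epoch set

$$
\mathcal E_k=h_k^2+\max_{t\le t_{k+1}}\Big\|\sum_{t_k\le j<t}\eta_jY_j\Big\|,
$$

and otherwise set $\mathcal E_k=0$. We claim that

$$
\mathbb E_{t_k}\mathcal E_k\le Ch_k,\qquad \mathbb E_{t_k}\mathcal E_k^2\le Ch_k^2\log^3t_k.\tag{3}
$$

Let $q=\max(\beta_1,\sqrt{\beta_2})$ and $N=\lceil\log^2t_k\rceil$. After the first $N$ steps of the epoch, $\mathbb E_{t_k}R_t\le C$.

Take $t\ge t_k+2N$ and $0\le l\le N$. Build $\tilde m,\tilde v,\tilde u$ from the same noise at times $t-l,\dots,t$, preceded by an independent infinite past, with the mean frozen at $\mu_{t-l}$ throughout. Then $\mathbb E_{t-l}\Phi(w_{t-l},\tilde u)=F(w_{t-l},\mu_{t-l})$. Since $m$ is linear in the gradients and $\sqrt{v_i}$ is a weighted Euclidean norm,

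$$
\|m_t-\tilde m\|+\|\sqrt{v_t}-\sqrt{\tilde v}\|\le\Delta:=Clh_k^2+Cq^l(R_{t-l}+\tilde R_{t-l}).
$$

Each of the three maps satisfies

$$
\|\Phi(w,u)-\Phi(w',u')\|\le C\|w-w'\|+C\min\{1,\max_i|u_i-u_i'|/|u_i|\}.
$$

The variable $\Delta$ does not involve $\xi_t$. Given everything except $\xi_t$, both $m_{t,i}$ and $g_{t,i}$ have bounded densities, and $\sqrt{v_{t,i}}\ge\sqrt{1-\beta_2}\,|g_{t,i}|$. So the minimum above has conditional mean at most $C\psi(\Delta)$, where $\psi(x)=x\log(2+1/x)$ is increasing and concave. The same comparison bounds the change in $F$ between times $t-l$ and $t$. Therefore

$$
\mathbb E_{t_k}\|\mathbb E_{t-l}Y_t\|\le Ca_l,\qquad a_l=\psi(lh_k^2+q^l).
$$

Now write

$$
Y_t=\sum_{l=0}^N(\mathbb E_{t-l+1}Y_t-\mathbb E_{t-l}Y_t)+\mathbb E_{t-N}Y_t.
$$

For fixed $l$, the summands are bounded martingale differences in $t$ with second moments at most $Ca_{l-1}$, where $a_{-1}=1$. By Doob's inequality they contribute at most $Ch_k\sum_l\sqrt{a_{l-1}}\le Ch_k$ to $\mathcal E_k$ in $L^2$. The last term contributes a bounded variable with mean at most $Ca_N\le Ch_k^2\log^3t_k$. The first $2N$ steps contribute at most $CNh_k^2$. This proves (3).

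**Step 2: Linearization.** Let $U=e^{-\tau JH}$ and fix $\omega>0$. By Lemma 1, for $\|x_t\|,\|p\|\le\rho/\sqrt B$ and normalized $\epsilon\le\rho$,

$$
F(w_t,\mu_t)=\sqrt B\,JH(x_t+p)+o_\rho(1)\sqrt B\,(\|x_t\|+\|p\|).
$$

Let $\mathcal B$ be the ball of radius $\rho/\sqrt B$ about zero. On a regular epoch, the discrete Gronwall inequality gives

$$
\|x_t\|\le C_0(\|x_{t_k}\|+\|p\|+\mathcal E_k)\tag{4}
$$

up to and including the first exit from $\mathcal B$. If there is no exit and $\rho$ is small, comparison with the linear flow gives

$$
\|x_{t_{k+1}}-Ux_{t_k}-(U-I)p\|\le\omega(\|x_{t_k}\|+\|p\|)+C\mathcal E_k.\tag{5}
$$

Here $C_0\ge1$ and $\rho\le1$ do not depend on $B$ or the schedule.

**Step 3: Attraction.** If $JH$ is stable, choose $\tau$ with $\|U\|\le1/4$, and take $\omega=1/4$ and $r=\rho/(4C_0)$. By (3),

$$
\mathbb E\sum_k\mathcal E_k^2\le C\sum_{t\ge t_0}\eta_t^2\log^3t\to0\quad\text{as }t_0\to\infty.
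$$

So with probability tending to one, the errors $\mathcal E_k$ are uniformly small and tend to zero. Induction using (4) and (5) keeps the run in $\mathcal B$ and gives $\|x_{t_{k+1}}\|\le\|x_{t_k}\|/2+C\mathcal E_k$. Hence $x_t\to0$.

**Step 4: Repulsion.** Split $x=x^{\rm u}+x^{\rm s}$ along the expanding and contracting subspaces of $U$. Choose $\tau$ so that $\|Ux^{\rm u}\|\ge8\|x^{\rm u}\|$ and $\|Ux^{\rm s}\|\le\|x^{\rm s}\|/4$. Put $V_k=\|x^{\rm u}_{t_k}\|-\|x^{\rm s}_{t_k}\|$. For small $\omega$ and $p=0$, (5) yields

$$
V_{k+1}\ge\max(2V_k,V_k/2)-C\mathcal E_k.\tag{6}
$$

For $p$ in the expanding subspace, one choice of its sign gives $\|Ux^{\rm u}+(U-I)p\|\ge4\|x^{\rm u}\|+3\|p\|$. With that shift,

$$
V_{k+1}\ge V_k/2+2\|p\|-C\mathcal E_k.\tag{7}
$$

Let $\Gamma$ be the event that $x_t\in\mathcal B$ and $R_t\le t$ from a given late time onward. It suffices to show that $\mathbb P(\Gamma)=0$.

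By (3) and (6), $\mathbb E[\max(-V_k,0)1_\Gamma]=O(h_k)$. By Fatou's lemma, almost surely on $\Gamma$ there is an integer $A$ such that $V_k\ge-Ah_k$ infinitely often.

Consider a late regular epoch with $V_k\ge-Ah_k$, and fix a large constant $A'$. Let $\mathcal G$ be the event that the run leaves $\mathcal B$ during the epoch or that $V_{k+1}\ge A'h_k$. Shift the noise with $\|p\|$ a sufficiently large multiple of $h_k$. By (3), (7) and Markov's inequality, $\mathcal G$ then has conditional probability at least $1/2$.

The likelihood ratio of this shift has second moment

$$
\exp\big((t_{k+1}-t_k)\,B\,p^\top H\Sigma^{-1}Hp\big),
$$

which is bounded in $k$. By Cauchy–Schwarz, $\mathcal G$ has conditional probability at least some $c(A,A')>0$ without the shift.

On $\mathcal G\cap\Gamma$ the sequence $V$ is bounded, so iterating (6) forces $C\sum_{j\ge1}2^{-j}\mathcal E_{k+j}\ge A'h_k$. For large $A'$, (3) shows that this has probability at most $1/2$ given the past at time $t_{k+1}$.

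Thus, almost surely on $\Gamma$, $\mathbb E_{t_k}1_\Gamma\le1-c(A,A')/2$ infinitely often. Lévy's zero–one law gives $\mathbb P(\Gamma)=0$. ∎

## D. The Normalizer Chain

Let $o$ be the position of the largest entry of $|w^*|$, and let $M=|w_o^*|$. Let $T$ be the union of the two *lines* through $o$, namely its row and its column. For $z\in\mathbb R^d$ with distinct entries, let $\nu_0(i,z)$ be the position of:

- the maximum of $z$, if $i\notin T$;
- the maximum of $z$ on the line of $T$ containing $i$, if $i\in T\setminus\{o\}$;
- the smaller of the two line maxima, if $i=o$.

This is the normalizer of $i$ when the entries of $|u|$ have ratios close to one and are ordered like those of $z$. For MERIT-W, take $T=\emptyset$.

For $z\sim N(0,Z)$ with $Z\succ0$, define

$$
P_{ij}=\mathbb P(\nu_0(i,z)=j),\qquad L=I-P.
$$

The chain $P$ has one recurrent class: $T$ for MERIT, and all entries for MERIT-W. Thus zero is a simple eigenvalue of $L$ with eigenvector $\mathbf 1$, and the other eigenvalues have positive real part. Each $P_{ij}$ is the Gaussian measure of a fixed set, so it is real-analytic in $Z$.

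**Lemma 3.** Let $J_\delta$ be the response matrix for the noise $\zeta\mathbf 1+\delta z$, where $\zeta\sim N(0,1)$ is independent of $z$. Put $c=M\sqrt{2/\pi}$. As $\delta\to0$, uniformly in $\beta_1\in[0,1)$ and $\beta_2\in[1/2,1)$,

$$
\frac{\theta J_\delta}{c\log(1/\delta)}\to L,\qquad \frac{\theta J_\delta\mathbf 1}c\to\mathbf 1.
$$

In particular, for small $\delta$, the matrix $J_\delta$ is invertible for all these $\beta_1,\beta_2$.

**Proof.** We argue along any sequence $\delta\to0$, allowing $\beta_1,\beta_2$ to vary. Write $m=\theta\hat m$ with $\hat m=y\mathbf 1+\delta\bar z$, where $y\sim N(0,1)$ and $\bar z\sim N(0,Z)$ are independent. By (1),

$$
\theta\nabla_\mu\Phi_i=X-\theta\Phi_i\Big(\frac{\langle g_i\rangle}{v_i}\mathbf e_i-\frac{\langle g_\nu\rangle}{v_\nu}\mathbf e_\nu\Big),\qquad X=\Phi_i\Big(\frac{\mathbf e_i}{\hat m_i}-\frac{\mathbf e_\nu}{\hat m_\nu}\Big).
$$

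By (2), the second term is bounded in $L^1$. The sum of its entries tends to zero in $L^1$, since $\langle(g_i-g_j)^2\rangle^{1/2}=O(\delta)$ in every $L^p$. It remains to study $X$.

Let $\Theta=\max_{i,j}\sqrt{v_i/v_j}$. We have $|\sqrt{v_i}-\sqrt{v_j}|\le\delta\langle(z_i-z_j)^2\rangle^{1/2}$. The conditional form of (2) therefore gives

$$
\mathbb E[(\Theta-1)^p\mid y,\bar z]\le C_p\,\delta^p(1+\|\bar z\|)^p.\tag{8}
$$

Let $\ell_G=\max_G\bar z-\min_G\bar z$. For the group attaining $s_i$, we have $|\hat m_\nu|\ge\|\hat m\|_G/\Theta$ and $|\Phi_i/\hat m_i|\le\Theta/|\hat m_\nu|$. Hence

$$
\|X\|\le2\Theta^2\sum_G\frac1{\|\hat m\|_G},\qquad |\mathbf 1^\top X|\le\Theta^3\sum_G\frac{\delta\ell_G}{\|\hat m\|_G^2}.\tag{9}
$$

*First limit.* Since $\|\hat m\|_G\ge\delta\ell_G/2$,

$$
|y|+\delta\le\|\hat m\|_G\big(1+2(1+\|\bar z\|)/\ell_G\big).
$$

Also $1/\ell_G\in L^{3/2}$, because $|G|\ge3$. By (8) and (9), $\mathbb E[\|X\|\mid y,\bar z]\le\Psi(\bar z)/(|y|+\delta)$ for a fixed integrable $\Psi$. So the regions $|y|\le\delta$ and $|y|\ge1$ contribute $O(1)$.

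In between, substitute $y=\pm\delta^a$ with $0<a<1$, so that $|dy|=|y|\log(1/\delta)\,da$. The relative differences between the $|\hat m_j|$ have order $\delta^{1-a}$, which dominates $\Theta-1$. Thus, in conditional probability,

$$
|y|X\to M(\mathbf e_i-\mathbf e_{\nu_0(i,\pm\bar z)}).
$$

The bounds above justify dominated convergence. The two signs and the density of $y$ at zero give the constant $2M/\sqrt{2\pi}=c$.

*Second limit.* Substitute $y=\delta t$. For almost every $(t,\bar z)$, (8) gives

$$
\delta\,\mathbf 1^\top X\to\frac d{dt}\Phi_i(w^*,t\mathbf 1+\bar z)
$$

in conditional probability. Domination follows from (8), (9) and the identity $\int\ell_G\|t\mathbf 1+\bar z\|_G^{-2}\,dt=4$. The function $t\mapsto\Phi_i(w^*,t\mathbf 1+\bar z)$ is locally Lipschitz and goes from $-M$ to $M$. Hence $\mathbb E\,\mathbf 1^\top X\to c$.

Finally, $\mathbf 1$ is not in the range of $L$. By the two limits, $J_\delta$ therefore maps a fixed basis containing $\mathbf 1$ to a basis when $\delta$ is small. ∎

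## E. Proof of Theorem 1

### E.1 Diagonal Hessians

By (1), with $u=D\xi$,

$$
K_{ii}=\mathbb E[s_i1_{\nu\ne i}]>\mathbb E\Big[s_i\frac{|u_i|}{|u_\nu|}1_{\nu\ne i}\Big]\ge\sum_{j\ne i}|K_{ij}|.\tag{10}
$$

The inequality is strict because $|u_i|$ is the smallest entry with positive probability. If $H$ is diagonal, then $DHK$ is also strictly row diagonally dominant, so it is stable by Gershgorin's theorem. It is similar to $KDH$. Lemmas 1 and 2 prove part 1.

### E.2 Non-diagonal Hessians

**Lemma 4.** Let $N$ be a real matrix with no zero diagonal entry. For almost every positive diagonal $\Lambda$, the matrix $\Lambda N$ has no nonzero imaginary eigenvalue.

**Proof.** The polynomial $p(x)=\det(\operatorname{diag}(x)-N)$ has degree one in each variable. Suppose an irreducible $q$ divides both $p(x)$ and $p(-x)$. Then $q(x)$ and $q(-x)$ are factors of $p$ in the same set $S$ of variables, so they are proportional. Thus $q$ is even or odd.

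The cofactor of $q$ involves no variable of $S$, and $p$ contains $\prod_jx_j$. So $q$ contains $\prod_{j\in S}x_j$, and by parity it has no monomial of degree $|S|-1$. For $i\in S$, the coefficient of $\prod_{j\ne i}x_j$ in $p$ then vanishes. That coefficient is $-N_{ii}$, a contradiction.

Hence the common complex zeros of $p(x)$ and $p(-x)$ have dimension at most $d-2$. Their scalar multiples lie in a proper algebraic set, whose real points have measure zero. If $\Lambda N$ has a nonzero imaginary eigenvalue, it also has its negative, and the diagonal of $\Lambda^{-1}$ lies in this set. ∎

Now suppose that $H_{ab}\ne0$ for some $a\ne b$.

**Step 1: A separating class.** We use $z=z^0+\gamma z'$, where $z^0$ is a degenerate Gaussian and $z'$ is independent and standard. As $\gamma\to0$, the chain converges to a chain $P^0$ that orders entries by $z^0$ and breaks ties by $z'$. We construct $z^0$ and a set $S$ such that

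$$
a\in S,\quad b\notin S,\quad S\text{ is closed and irreducible for }P^0,\quad P^0(b,S)>0.\tag{11}
$$

*Case 1: $a,b\notin T$.* Choose a third entry $a'\notin T$. Let $z_a^0=-z_{a'}^0$ be standard Gaussian, and let all other entries be zero. Every entry outside $T$ moves to $a$ or $a'$, each with probability $1/2$. Take $S=\{a,a'\}$.

*Case 2: $a\in T$, after swapping $a$ and $b$ if necessary.* Set $z_b^0=0$. Choose a pair of other entries in the row of $b$ and a pair in its column, and give each pair opposite values. Subject to these constraints, use independent standard Gaussians. Then $b$ is never a group maximum, so column $b$ of $P^0$ vanishes.

If $i,j$ lie on a common line of $T$ and $j\ne b$, then $P^0_{ij}>0$. For $i\ne o$ this holds because $j$ can be the line maximum. For $i=o\ne j$, we also make an entry of the other line, different from $o$ and $b$, still larger. Entries outside $T$ can move to every $j\ne b$.

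If $b\ne o$, take $S=T\setminus\{b\}$. If $b=o$, take the line of $T$ containing $a$, with $o$ removed. This gives (11).

**Step 2: A negative minor.** Let $L^0=I-P^0$. For a diagonal sign matrix $\sigma$, put $\tilde H=\sigma H\sigma$. By the Cauchy–Binet formula,

$$
\det(\tilde HL^0)_{SS}=\sum_{|S'|=|S|}\det H_{SS'}\,\det L^0_{S'S}\prod_{i\in S\triangle S'}\sigma_i.\tag{12}
$$

The term $S'=S$ vanishes, since $S$ is closed. Hence (12) has mean zero over $\sigma$.

Since $H_{SS}$ is invertible and $H_{Sb}\ne0$, Cramer's rule gives $j\in S$ such that $\det H_{SS'}\ne0$ for $S'=(S\setminus\{j\})\cup\{b\}$. Suppose that $L^0_{S'S}x=0$. Then $x$ is harmonic for $P^0$ on $S\setminus\{j\}$, so it is constant by irreducibility. Row $b$ and $P^0(b,S)>0$ force $x=0$. Thus $\det L^0_{S'S}\ne0$ too.

Distinct sign monomials are linearly independent, so (12) is not identically zero. Having mean zero, it is negative for some $\sigma$. Fix this $\sigma$. For small $\gamma$ we obtain $Z\succ0$ such that $N=\tilde HL$ satisfies $\det N_{SS}<0$.

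Each $N_{ii}$ is analytic in $Z$. It is not identically zero, because it tends to $H_{ii}$ under the Gaussian construction of Case 2 with $i$ in place of $b$. After a small perturbation of $Z$, all $N_{ii}$ are nonzero.

**Step 3: The noise scales.** The matrix $N_{SS}$ has a negative eigenvalue. So $\Lambda N$ is unstable for all positive diagonal $\Lambda$ near the coordinate projection onto $S$.

Since $\ker N=\mathbb R\mathbf 1$, we have $\operatorname{adj}N=\mathbf 1q^\top$ with $q\ne0$. The linear coefficient of the characteristic polynomial of $\Lambda N$ is $\pm\det\Lambda\sum_iq_i/\Lambda_{ii}$, which is nonzero for almost every $\Lambda$. By Lemma 4, we can therefore fix $\Lambda$ so that $\Lambda N$ is unstable and its only eigenvalue on the imaginary axis is a simple zero.

Take the noise

$$
\xi=\sigma\Lambda^{-1}(\zeta\mathbf 1+\delta z).
$$

At $\epsilon=0$, the vector $u$ is invariant under positive coordinate scalings, and $\Phi(w,\sigma u)=\sigma\Phi(w,u)$. Hence $J=\sigma J_\delta\Lambda\sigma$, and $JH$ is similar to $\Lambda\tilde HJ_\delta$.

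By Lemma 3, a positive multiple of this matrix tends to $\Lambda N$, uniformly in $\beta_1,\beta_2$. The single eigenvalue near zero is real, and it is nonzero because $J_\delta$ is invertible. Thus one small $\delta$ makes $JH$ hyperbolic and unstable for all $\beta_1,\beta_2$. Lemma 2 proves part 2. ∎

## F. Proofs for the Ablation Study

For the statements with $\beta_2$ near one, Lemmas 1 and 2 reduce the problem to the spectrum of $KDH$.

### F.1 Proof of Theorem 2

For LAMB, let $u=D\xi$, and let $\mathcal C$ be its covariance, which has unit diagonal. After dividing by a positive scalar,

$$
K=I-Q\succ0,\qquad Q=\frac{\mathbb E[uu^\top/\|u\|^3]}{\mathbb E[1/\|u\|]}\succeq0,\qquad\operatorname{tr}Q=1.
$$

By sign symmetry, $Q$ is diagonal in an eigenbasis of $\mathcal C$. Swapping two coordinates in the Gaussian density shows that the eigenvalues of the two matrices have the same order. Let $x$ be a top unit eigenvector of $\mathcal C$. Then $\frac12I\preceq K\preceq I$ on $x^\perp$.

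There is $c_d>0$ such that either $K\succeq c_dI$ or $\min_i|x_i|\ge c_d$. Otherwise, take a convergent sequence of matrices $\mathcal C$ along which both quantities tend to zero. If the limit has rank at least two, then $1/\|u\|$ is uniformly integrable and $K$ has a positive definite limit. If it has rank one, then every $|x_i|$ tends to $d^{-1/2}$. Both are contradictions.

Write $H=H_0(I+E)$ with $H_0$ positive diagonal and $E$ small. Then $KDH$ is similar to $DH_0(I+E)K$. By Lyapunov's criterion, it suffices to find a positive diagonal $\Lambda$ such that $\Lambda(I+E)K$ has positive definite symmetric part.

If $K\succeq c_dI$, take $\Lambda=I$. Otherwise define $\Lambda$ by $\Lambda x=(I+E)^{-\top}x$. Then $\Lambda(I+E)=I+E'$ with $x^\top E'=0$ and $\|E'\|=O(\|E\|/c_d)$. Writing $y_\perp$ for the projection of $y\ne0$ onto $x^\perp$,

$$
y^\top(I+E')Ky\ge y^\top Ky-\|E'\|\,\|y_\perp\|\,\|Ky\|\ge(1-\sqrt2\,\|E'\|)\,y^\top Ky>0.
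$$

The required bound on $E$ does not depend on $\Sigma$. ∎

### F.2 Proof of Theorem 3

For part 1, $D$ is scalar, so $KDH$ is a product of two positive definite matrices and has positive eigenvalues.

For part 2, take an $n\times n$ layer with $n=kl$ and $k=\lceil\log^2l\rceil$, and let $l\to\infty$. Let $S$ be the union of the $k$ diagonal blocks of size $l\times l$. Let $x$ and $y$ be the normalized indicators of $S$ and its complement. Set

$$
w^*=\tfrac12\mathbf 1,\qquad H=I+\gamma(xy^\top+yx^\top),\qquad \xi_i=\lambda_i\zeta+\sqrt{1-\lambda_i^2}\,z_i.
$$

Here $\zeta$ and the $z_i$ are independent standard Gaussians. With $\lambda=\sqrt\gamma/2$, we take $\lambda_i=\lambda$ on $S$ and $\lambda_i=2\lambda$ elsewhere. The stated bounds on $H$ and the correlations hold, and $D=I$.

Permuting rows or columns within blocks, or permuting the blocks simultaneously, preserves the problem. These permutations act transitively on $S$ and on its complement. Hence $K$ preserves the plane $\mathcal V=\operatorname{span}(x,y)$ and its orthogonal complement. By (10), $K$ is stable. So $KH$ is stable on $\mathcal V^\perp$ and has positive determinant on $\mathcal V$. It suffices to show that its trace on $\mathcal V$ is negative.

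For MERIT, put $a=\sqrt{2\log n}$. In any fixed row or column, the maximum of $z$ over $S$ is $a+o_{\mathbb P}(1)$, and the minimum is $-a+o_{\mathbb P}(1)$. The same holds over the complement of $S$. Thus, for any fixed entry $i$, with probability tending to one,

$$
\nu\in S,\qquad \operatorname{sign}\xi_\nu=\operatorname{sign}\zeta,\qquad |\xi_\nu|=(\sqrt{1-\lambda^2}+o(1))\,a.
$$

Every fixed moment of $a/|\xi_\nu|$ stays bounded, since $\mathbb P(\|\xi\|_G\le t)\le\mathbb P(|z_1|\le2t)^n$. For MERIT-W the same statements hold with $n^2$ in place of $n$.

By (1), the absolute row sums of $K$ are $O(1/a)$. For $i\notin S$,

$$
a^2\sum_{j\in S}K_{ij}=-\frac{a^2}2\,\mathbb E\Big[\frac{\xi_i\operatorname{sign}\xi_\nu}{\xi_\nu^2}1_{\nu\in S}\Big]\to-\frac{\lambda\,\mathbb E|\zeta|}{1-\lambda^2}.
$$

Now $y^\top Kx=\sqrt{k-1}\sum_{j\in S}K_{ij}$, and $\sqrt{k-1}$ has the order of $a^2$. So $y^\top Kx$ stays below a negative constant, while $x^\top Kx$, $y^\top Ky$ and $x^\top Ky$ are $O(1/a)$. The trace

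$$
x^\top Kx+y^\top Ky+\gamma(x^\top Ky+y^\top Kx)
$$

is therefore negative for large $l$. ∎

### F.3 Proof of Theorem 4

For part 1, let $\|\cdot\|_\circ$ be the norm used by the optimizer. Gaussian integration by parts gives

$$
KD\Sigma=\mathbb E[\Phi(w^*,D\xi)\xi^\top]=\|w^*\|_\circ\,D\;\mathbb E\frac{\xi\xi^\top}{\|D\xi\|_\circ}.
$$

This is a product of two positive definite matrices, so it is stable.

For part 2, let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $A(Z)$ be the restriction of $\Pi LZ$ to $\mathbf 1^\perp$. We first make $A(Z)$ hyperbolic and unstable.

Assume that $o=(1,1)$. Let $h$ have first row $(0,8,1,\dots,1)$, second row the negative of the first, and all other rows zero. Then $h\perp\mathbf 1$. Take $Z=hh^\top+\gamma^2I$ and let $\gamma\to0$.

For $i\ne o$, the value $(Ph)_i$ tends to the midpoint of the range of $h$ on the group that normalizes $i$. This midpoint is $4$ on the first row and $0$ outside $T$. Since $h$ vanishes on the first column,

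$$
h^\top Lh\to2(n_2+62)-4(n_2+6)=100-2n_2<0.
$$

The limit of $A(Z)$ has rank one, and this number is its nonzero eigenvalue. So $A(Z)$ is unstable on an open set of $Z\succ0$.

The eigenvalues of $A(I)$ are the nonzero eigenvalues of $L$, so $A(I)$ is stable. Hence the analytic function $Z\mapsto\det(A\otimes I+I\otimes A)$ is not identically zero. Where it is nonzero, $A$ is hyperbolic. Fix $Z$ for which $A(Z)$ is both hyperbolic and unstable.

Now take $H=\Sigma=\mathbf 1\mathbf 1^\top+\delta^2Z$, and put $\varepsilon=\delta^2\log(1/\delta)$. By Lemma 3,

$$
\theta J_\delta H/c=b_\delta\mathbf 1^\top+\varepsilon N_\delta,\qquad b_\delta\to\mathbf 1,\quad N_\delta\to LZ,
$$

uniformly in $\beta_1,\beta_2$. In the splitting $\mathbb Rb_\delta\oplus\mathbf 1^\perp$, this matrix is

$$
\begin{pmatrix}d+o(1)&O(\varepsilon)\\O(\varepsilon)&\varepsilon(A(Z)+o(1))\end{pmatrix}.
$$

One eigenvalue tends to $d$. By the Schur complement formula, the others, divided by $\varepsilon$, tend to those of $A(Z)$. Thus one small $\delta$ makes $J_\delta H$ hyperbolic and unstable for all $\beta_1,\beta_2$, and Lemma 2 completes the proof. ∎
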